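\documentclass[preprint,12pt]{elsarticle}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{frontmatter}

\title{Sharp Error Bounds and Concentration for\\ Multilevel Sequential Monte Carlo Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multilevel sequential Monte Carlo (MLSMC) sampler of Beskos, Jasra, Law, Tempone and Zhou estimates expectations under a law that is accessible only through a hierarchy of discretisations. Their bound on the mean square error involves supremum norms of the weights and a covariance term for every pair of levels. Under the same assumptions we determine the exact worst-case order of this error, uniformly in the number of levels and the sample sizes. The variance is bounded as for independent samples, in terms of the $\chi^2$-divergences between consecutive targets and with no covariance terms. The bias is governed by total variation distances and can dominate. A modified estimator, at twice the cost, attains the independent-sampling bound for every hierarchy. Both estimators satisfy Bernstein and Gaussian tail bounds. The main tool is a bounded differences inequality for arbitrary functions of all the particles at all levels, with a constant that depends on neither the horizon nor the sample sizes. The results are applied to a Bayesian inverse problem.
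\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\{\eta_l\}_{l\ge0}$ be probability measures on a space $(E,\mathcal{E})$, of the form
$$
\eta_l(du)=\frac{\gamma_l(u)}{Z_l}\,du\ ,
$$
where $\gamma_l>0$ can be evaluated and $Z_l$ is unknown. The index $l$ is a level of discretisation, for instance of the PDE in a Bayesian inverse problem. As it grows, $\eta_l$ approaches the law of interest $\eta_\infty$ and $\gamma_l$ becomes more expensive. One fixes a finest level $L$ and seeks $\eta_L(g)=\int g\,d\eta_L$, often for many bounded functions $g$.

Multilevel Monte Carlo (MLMC) \cite{giles,heinrich} estimates $\eta_0(g)$ and the differences $\eta_{l+1}(g)-\eta_l(g)$ separately. With independent, unbiased samples its mean square error (MSE) has the form $\sum_lV_l/N_l$, where $N_l$ is a sample size and $V_l$ a variance that decays with $l$. The complexity theory of MLMC rests on this formula.

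When exact sampling is impossible, Beskos, Jasra, Law, Tempone and Zhou \cite{bjltz} estimate all the differences from one sequential Monte Carlo (SMC) sampler that moves up the hierarchy with $N_0\ge\dots\ge N_{L-1}$ particles. The terms of their estimator $\widehat Y$ are biased and dependent. Put $\varphi_l=d\eta_{l+1}/d\eta_l-1$ and
\begin{equation}\label{eq:norms}
\tau_l=\eta_l(|\varphi_l|)\ ,\qquad \chi_l=\eta_l(\varphi_l^2)^{1/2}\ ,\qquad v_l=\|\varphi_l\|_\infty\ ,
\end{equation}
so that $\tau_l\le\chi_l\le v_l$. For bounded weights, strongly mixing kernels and $\|g\|_\infty\le1$, Theorem 3.1 of \cite{bjltz} states that, for some $C<\infty$ and $\kappa\in(0,1)$,
\begin{equation}\label{eq:old}
\bbE\big[\{\widehat Y-\eta_L(g)\}^2\big]\le C\bigg(\frac1{N_0}+\sum_{l=0}^{L-1}\frac{v_l^2}{N_l}+\sum_{0\le l<q<L}v_lv_q\Big\{\frac{\kappa^{q-l}}{N_l}+\frac1{N_l^{1/2}N_q}\Big\}\bigg)\ .
\end{equation}

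This article determines the true cost of the bias and the dependence. Define
\begin{equation}\label{eq:sb}
\sigma^2=\frac1{N_0}+\sum_{l=0}^{L-1}\frac{\chi_l^2}{N_l}\ ,\qquad b=\sum_{l=0}^{L-1}\frac{\tau_l}{N_l}\ .
\end{equation}
Under the assumptions of \cite{bjltz}, and with no decay condition on the quantities \eqref{eq:norms}, we prove the following.
\begin{itemize}
\item[i)] The variance of $\widehat Y$ is at most $C\sigma^2$ and its bias is at most $Cb$. The resulting bound $C(\sigma^2+b^2)$ on the MSE implies \eqref{eq:old}, and there is a matching lower bound.
\item[ii)] If the ratios $Z_{l+1}/Z_l$ are estimated from a second, independent run and the output is truncated, the MSE is at most $C\sigma^2$. The MLMC formula then holds with no additional term.
\item[iii)] Both estimators satisfy exponential tail bounds of the same form as for sums of independent variables.
\end{itemize}

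Later work on MLSMC has mainly widened its scope. Del Moral, Jasra and Law \cite{djl} obtain MSE bounds on non-compact spaces under drift conditions, a direction not pursued here. Spaces of growing dimension are treated in \cite{bjlmz}. Normalising constants are treated in \cite{djlz}, with supremum norms and at least order $L$ particles per level. The ratio estimators of \cite{jlwy} avoid dependence by running a separate sampler for each increment. We are not aware of earlier matching lower bounds or exponential inequalities for $\widehat Y$.

The upper bounds come from a result of separate interest: the whole array of particles satisfies McDiarmid's inequality, up to a constant, as if its entries were independent. Known concentration results for particle methods \cite{dg,dhw,dr} concern particular statistics, such as empirical averages, empirical processes and normalising constants. The closest work is that of Karjalainen, Lee, Singh and Vihola \cite{klsv}, who show that a particle filter with $N$ particles forgets its state in $\cO(\log N)$ steps. They also note that, when particles are paired by independent maximal couplings (see also \cite{jy}), the Hamming distance need not contract at each step. We prove that it nevertheless decays at an exponential rate that does not depend on the sample sizes, even when these decrease. The passage from a coupling to concentration follows the approach of \cite{marton,dgw}.

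Section \ref{sec:smc} describes the sampler and the two estimators. Section \ref{sec:main} states and proves the main results and derives their consequences for cost. Section \ref{sec:IP} applies them to an elliptic inverse problem. The Appendix contains the semigroup estimates, the coupling and the proof of the bounded differences inequality.

\section{Sequential Monte Carlo Methods}\label{sec:smc}

\subsection{Notations}

We write $\mathcal{B}_b(E)$ for the bounded measurable functions, with norm $\|f\|_\infty$ and oscillation $\osc(f)=\sup f-\inf f$. For a measure $\mu$ and a kernel $K$, the symbols $\mu(f)$, $Kf$ and $\mu K$ have their usual meanings. For a signed measure $\nu$ of total mass zero, $\|\nu\|_\tv=\sup_A|\nu(A)|$. The $L_2$-norm of a random variable is $\|\cdot\|_2$.

We take $\mathcal{E}$ to be countably generated and to separate points, so that densities and maximal couplings can be chosen measurably. This can always be arranged by passing to a countably generated sub-$\sigma$-field for which the functions and kernels involved are measurable, and identifying the points of each atom.

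\subsection{Algorithm}

Let $G_l=\gamma_{l+1}/\gamma_l$, and let $M_l$ be a Markov kernel with $\eta_lM_l=\eta_l$. For a probability measure $\mu$ define
$$
\Psi_l(\mu)(f)=\frac{\mu(G_lf)}{\mu(G_l)}\ ,\qquad \Phi_l(\mu)=\Psi_{l-1}(\mu)M_l\ .
$$
Fix integers $L\ge1$ and $N_0\ge\dots\ge N_{L-1}\ge1$. Level $l$ of the sampler consists of particles $U_l^1,\dots,U_l^{N_l}$, with empirical measure $\eta_l^N$. Let $\cF_l$ be the $\sigma$-field generated by levels $0,\dots,l$, with $\cF_{-1}$ trivial. Given $\cF_{l-1}$, the particles of level $l$ are i.i.d.\ with law $\mu_l$, where
$$
\mu_0=\eta_0\ ,\qquad \mu_l=\Phi_l(\eta_{l-1}^N)\quad(1\le l\le L-1)\ .
$$
This is multinomial resampling followed by a move with $M_l$. The estimator of \cite{bjltz} is
\begin{equation}\label{eq:hat}
\widehat Y=\eta_0^N(g)+\sum_{l=0}^{L-1}\widehat Y_l\ ,\qquad \widehat Y_l=\frac{\eta_l^N(gG_l)}{\eta_l^N(G_l)}-\eta_l^N(g)\ .
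\end{equation}
For the second estimator, run an independent copy of the sampler, with empirical measures $\check\eta_l^N$, and use it in the denominators:
\begin{equation}\label{eq:tilde}
\widetilde Y=\eta_0^N(g)+\sum_{l=0}^{L-1}\widetilde Y_l\ ,\qquad \widetilde Y_l=\frac{\eta_l^N(gG_l)}{\check\eta_l^N(G_l)}-\eta_l^N(g)\ .
\end{equation}
For $\|g\|_\infty\le1$ we set $Y^*=\max\{-1,\min\{1,\widetilde Y\}\}$. Independent numerators and denominators are a familiar device in ratio estimation; see e.g.\ \cite{sst}. Here they remove the leading part of the bias at every level.

\section{Analysis of multilevel SMC}\label{sec:main}

\subsection{Main Results}

The assumptions are those of \cite{bjltz}. The first is written there for $l\ge1$, but is also used for $l=0$.
\begin{itemize}
\item[(\textbf{A1})] There are $0<\underline C<\overline C<\infty$ with $\underline C\le G_l(u)\le\overline C$ for all $l\ge0$ and $u\in E$.
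\item[(\textbf{A2})] There is $\rho\in(0,1)$ with $M_l(u,A)\ge\rho M_l(u',A)$ for all $l\ge1$, $u,u'\in E$ and $A\in\mathcal{E}$.
\end{itemize}
Put $R=\overline C/\underline C$. In the theorems and their proofs, $C$ is a finite constant that \emph{depends only on $\rho$ and $R$} and may change from line to line. Besides \eqref{eq:sb}, we use
$$
\sigma_\infty^2=\frac1{N_0}+\sum_{l=0}^{L-1}\frac{v_l^2}{N_l}\ ,\qquad a=\max_{0\le l<L}\frac{v_l}{N_l}\ ,\qquad r(x)=\min\big\{\sigma\sqrt x+ax,\ \sigma_\infty\sqrt x\big\}\ .
$$

\begin{theorem}\label{th:main}
Assume (A1-2). For any $g\in\mathcal{B}_b(E)$ with $\|g\|_\infty\le1$,
$$
\Var(\widehat Y)\le C\sigma^2\ ,\qquad |\bbE[\widehat Y]-\eta_L(g)|\le Cb\ ,
$$
and therefore
$$
\bbE\big[\{\widehat Y-\eta_L(g)\}^2\big]\le C\bigg(\frac1{N_0}+\sum_{l=0}^{L-1}\frac{\chi_l^2}{N_l}+\Big(\sum_{l=0}^{L-1}\frac{\tau_l}{N_l}\Big)^2\bigg)\ .
$$
Moreover, $\bbP(|\widehat Y-\bbE[\widehat Y]|>Cr(x))\le2e^{-x}$ for all $x\ge1$.
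\end{theorem}

This implies \eqref{eq:old}, because $b^2\le\sum_lv_l^2/N_l+2\sum_{l<q}v_lv_q/(N_lN_q)$. The next result shows that the MSE bound cannot be improved.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $L\ge1$, and let numbers $0\le\tau_l\le\chi_l$ with $\chi_l^2\le\tau_l/2$ be given for $0\le l<L$. Then there are targets on a finite space with these values of $\tau_l$ and $\chi_l$, a function $g$ with $\|g\|_\infty=1$, and two sequences of reversible kernels, such that (A1-2) hold with $R=3$, $\rho=1/3$ and, for any $N_0\ge\dots\ge N_{L-1}\ge2$, at least one of the two sequences gives
$$
\bbE\big[\{\widehat Y-\eta_L(g)\}^2\big]\ge c\,(\sigma^2+b^2)\ .
$$
\end{theorem}

Under (A1) one always has $\chi_l^2\le R\tau_l$. Hence every sequence $(\tau_l,\chi_l)$ that can occur is covered after division by $2R$. The condition $N_{L-1}\ge2$ excludes only levels at which $\widehat Y_l$ is identically zero.

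The term $b^2$ is thus intrinsic to \eqref{eq:hat}. It disappears for \eqref{eq:tilde}.

\begin{theorem}\label{th:two}
Assume (A1-2). For any $g\in\mathcal{B}_b(E)$ with $\|g\|_\infty\le1$, one has $\Var(\widetilde Y)\le C\sigma^2$ and $|\bbE[\widetilde Y]-\eta_L(g)|\le C\sigma^2$. Furthermore,
$$
\bbE\big[\{Y^*-\eta_L(g)\}^2\big]\le C\bigg(\frac1{N_0}+\sum_{l=0}^{L-1}\frac{\chi_l^2}{N_l}\bigg)\ ,
$$
and $\bbP(|Y^*-\eta_L(g)|>Cr(x))\le2e^{-x}$ for all $x\ge1$.
\end{theorem}

As an illustration, let $N_l=N$ and $\tau_l=\chi_l=v_l=L^{-1/2}$. The bound \eqref{eq:old} has order $1/N+L/N^{3/2}$. The worst-case MSE of $\widehat Y$ has order $1/N+L/N^2$, and that of $Y^*$ is $\cO(1/N)$.

The dependence between levels is handled by the following inequality, proved in the Appendix.

\begin{theorem}\label{th:mcd}
Assume (A1-2). Let $F:\prod_{l=0}^{L-1}E^{N_l}\to\bbR$ be measurable, and suppose that changing only the coordinate $(l,i)$ changes $F$ by at most $c_l^i$. Then the particle array $U=(U_l^i)$ satisfies
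$$
\log\bbE\big[e^{t\{F(U)-\bbE[F(U)]\}}\big]\le Ct^2\sum_{l=0}^{L-1}\sum_{i=1}^{N_l}(c_l^i)^2\ ,\qquad t\in\bbR\ .
$$
\end{theorem}

The same bound holds for a function of two independent runs, with the sum taken over both. To see this, apply the theorem conditionally on the second run, and then to the conditional mean, which inherits the bounded differences.

\subsection{Proof of Theorems \ref{th:main} and \ref{th:two}}

By (A1), $R^{-1}\le1+\varphi_l\le R$. Integrating (A2) against $\eta_l$ in either variable gives
\begin{equation}\label{eq:dom}
\rho\,\eta_l\le M_l(u,\cdot)\le\rho^{-1}\eta_l\ ,\qquad \rho\,\eta_l\le\mu_l\le\rho^{-1}\eta_l\ ,\qquad \|M_lf\|_\infty\le\rho^{-1}\eta_l(|f|)\ .
\end{equation}
We treat the two estimators together. Let $(Y,Y_l)$ be either $(\widehat Y,\widehat Y_l)$ or $(\widetilde Y,\widetilde Y_l)$. In the second case $\cF_l$ is generated by both runs. Then $Y_l=\Lambda(X_l)$, where
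$$
\Lambda(x)=\frac{x_1-x_2x_3}{1+x_3}\ ,\qquad X_l=\big(\eta_l^N(g\varphi_l),\ \eta_l^N(g),\ \eta_l^N(\varphi_l)\big)\ ,
$$
with third coordinate $\check\eta_l^N(\varphi_l)$ in the second case. On the box $|x_1|\le R$, $|x_2|\le1$, $R^{-1}\le1+x_3\le R$, changing first $(x_1,x_3)$ and then $x_2$ gives
\begin{equation}\label{eq:lip}
|\Lambda(x)-\Lambda(x')|\le C\big(|x_1-x_1'|+|x_3'|\,|x_2-x_2'|+|x_3-x_3'|\big)\ .
\end{equation}
We split $Y$ into an initial term, a martingale and a predictable part:
\begin{equation}\label{eq:split}
Y=\eta_0^N(g)+\sum_{l=0}^{L-1}\big\{Y_l-\bbE[Y_l\mid\cF_{l-1}]\big\}+\sum_{l=0}^{L-1}\bbE[Y_l\mid\cF_{l-1}]\ .
\end{equation}
The three lemmas below treat the martingale, the predictable part and the bias.

\begin{lem}\label{lem:mart}
Assume (A1-2). The quantity $\log\bbE\big[e^{t\{Y_l-\bbE[Y_l\mid\cF_{l-1}]\}}\mid\cF_{l-1}\big]$ is at most $Ct^2v_l^2/N_l$ for all $t$, and at most $Ct^2\chi_l^2/N_l$ if $|t|v_l\le3N_l$.
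\end{lem}

\begin{proof}
All expectations in this proof are conditional on $\cF_{l-1}$. Let $T=Y_l-\Lambda(\bbE[X_l])$. By \eqref{eq:dom}, the third coordinate of $\bbE[X_l]$ has modulus at most $\tau_l/\rho$. Hence \eqref{eq:lip} with $x'=\bbE[X_l]$ gives $|T|\le|S_1|+|S_2|+|S_3|$, where each $S_j$ is an average of $N_l$ i.i.d.\ centred variables, bounded by $Cv_l$ and of variance at most $C\chi_l^2$. Let $T'$ be an independent copy of $T$. By Jensen's inequality, symmetry and the convexity of $\cosh$,
$$
\bbE[e^{t(T-\bbE[T])}]\le\bbE[\cosh(t(T-T'))]\le\bbE[\cosh(2tT)]\le\frac13\sum_{j=1}^3\bbE[\cosh(6tS_j)]\ .
$$
Hoeffding's lemma gives the first bound. The second follows by applying $e^z\le1+z+z^2e^{|z|}/2$ to each summand of $\pm6tS_j$, since these summands are bounded by $C$ when $|t|v_l\le3N_l$.
\end{proof}

\begin{lem}\label{lem:pred}
Assume (A1-2). For $l\ge1$, $\bbE[Y_l\mid\cF_{l-1}]$ is a function of the particles of level $l-1$ that changes by at most $C\tau_l/N_{l-1}$ when one of them is changed.
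\end{lem}

\begin{proof}
Regard $Y_l$ as a function of the list $u=(u^j)$ of the $N_l$ or $2N_l$ particles of level $l$. Let $u^{i,z}$ be this list with $u^i$ replaced by $z$. By \eqref{eq:lip},
\begin{equation}\label{eq:one}
|Y_l(u)-Y_l(u^{i,z})|\le\frac C{N_l}\Big(|\varphi_l(u^i)|+|\varphi_l(z)|+\frac1{N_l}\sum_j|\varphi_l(u^j)|\Big)\ .
\end{equation}
Changing one particle of level $l-1$ replaces the common law $\mu$ of $N_l$ of the $u^j$ by a law $\mu'$. By Lemma \ref{lem:semi}(iii), $|\mu-\mu'|\le CN_{l-1}^{-1}\eta_l$ as measures.

Make this replacement one coordinate at a time. Since $\mu-\mu'$ has mass zero, the step at coordinate $i$ changes the expectation of $Y_l$ by
$$
\int\{Y_l(u)-Y_l(u^{i,z})\}\,(\mu'-\mu)(du^i)\,\eta_l(dz)\prod_{j\ne i}\nu_j(du^j)\ ,
$$
where the $\nu_j\le\rho^{-1}\eta_l$ are the current laws of the other coordinates. By \eqref{eq:one}, this has modulus at most $C\tau_l/(N_{l-1}N_l)$. There are $N_l$ steps.
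\end{proof}

\begin{lem}\label{lem:bias}
Assume (A1-2). Then $|\bbE[\widehat Y]-\eta_L(g)|\le Cb$ and $|\bbE[\widetilde Y]-\eta_L(g)|\le C\sigma^2$.
\end{lem}

\begin{proof}
Let $\kappa=1-\rho^2$, $B_{-1}=0$ and $B_l=\sum_{j=0}^l\kappa^{l-j}\tau_j/N_j$. For $l\ge1$,
$$
\mu_l(f)-\eta_l(f)=\{\Psi_{l-1}(\eta_{l-1}^N)-\eta_l\}(M_lf)\ .
$$
Lemma \ref{lem:level}, \eqref{eq:dom} and $\eta_l(\varphi_l)=0$ therefore give, for all $l\ge0$,
\begin{align}
|\bbE[\eta_l^N(f)]-\eta_l(f)|&\le CB_{l-1}\,\eta_l(|f|)\ ,\label{eq:b1}\\
\bbE[\eta_l^N(\varphi_l)^2]\le\frac{\bbE[\mu_l(\varphi_l^2)]}{N_l}+\bbE[\mu_l(\varphi_l)^2]&\le\frac{C\chi_l^2}{N_l}\ .\label{eq:b2}
\end{align}
By Lemma \ref{lem:level} and \eqref{eq:b1}, the mean of $\widehat Y_l=\Psi_l(\eta_l^N)(g)-\eta_l^N(g)$ differs from $\eta_{l+1}(g)-\eta_l(g)$ by at most $C(B_l+B_{l-1})$. The first claim follows from $\sum_lB_l\le b/(1-\kappa)$.

For the second, put $z=\check\eta_l^N(\varphi_l)$ and write
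$$
\widetilde Y_l=\eta_l^N(g\varphi_l)+\eta_l^N\big(g(1+\varphi_l)\big)\Big\{-z+\frac{z^2}{1+z}\Big\}\ .
$$
The two factors in the last product are independent, and the first is bounded by $R$. Also $\eta_l(g\varphi_l)=\eta_{l+1}(g)-\eta_l(g)$. Applying \eqref{eq:b1} to $g\varphi_l$ and to $\varphi_l$, and using \eqref{eq:b2}, we obtain
$$
|\bbE[\widetilde Y_l]-\eta_{l+1}(g)+\eta_l(g)|\le C\big(\tau_lB_{l-1}+\chi_l^2/N_l\big)\ .
$$
Finally, since the sample sizes do not increase,
$$
\sum_l\tau_lB_{l-1}\le\sum_{j<l}\kappa^{l-1-j}\frac{\tau_j}{\sqrt{N_j}}\frac{\tau_l}{\sqrt{N_l}}\le C\sum_l\frac{\tau_l^2}{N_l}\le C\sigma^2\ .\qedhere
$$
\end{proof}

We can now prove the two theorems. In \eqref{eq:split}, apply Hoeffding's lemma to the first term, and Lemma \ref{lem:mart} with successive conditioning to the second. To the third apply Theorem \ref{th:mcd}. By Lemma \ref{lem:pred}, the sum of its squared differences is at most $C\sum_{l\ge1}\tau_l^2/N_{l-1}\le C\sigma^2$. H\"older's inequality with three factors yields
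$$
\log\bbE[e^{t(Y-\bbE[Y])}]\le
\begin{cases}
Ct^2\sigma_\infty^2 & \text{for all }t\ ,\\
Ct^2\sigma^2 & \text{if }|t|a\le1\ .
\end{cases}
$$
Letting $t\to0$ gives $\Var(Y)\le C\sigma^2$. Chernoff's bound with $|t|=\sqrt x/\sigma_\infty$, or with $|t|=\min\{\sqrt x/\sigma,1/a\}$, gives $\bbP(|Y-\bbE[Y]|>Cr(x))\le2e^{-x}$. Together with Lemma \ref{lem:bias}, this proves Theorem \ref{th:main} and the statements on $\widetilde Y$.

Since $|\eta_L(g)|\le1$,
$$
|Y^*-\eta_L(g)|\le|\widetilde Y-\bbE[\widetilde Y]|+\min\{2,C\sigma^2\}\le|\widetilde Y-\bbE[\widetilde Y]|+\sqrt{2C}\,\sigma\ .
$$
As $\sigma\le r(x)$ for $x\ge1$, Theorem \ref{th:two} follows.\qed

\subsection{Proof of Theorem \ref{th:lower}}

Put $v_l=\chi_l^2/\tau_l\le1/2$ and $\pi_l=\tau_l^2/\chi_l^2\le1$, with $v_l=0$ and $\pi_l=1$ if $\tau_l=0$. Let $E=\{-1,1\}\times\{-1,0,1\}^L$, with points $u=(\xi,\omega_0,\dots,\omega_{L-1})$. Under $\eta_0$, which is also the dominating measure, the coordinates are independent and symmetric, and $\eta_0(\omega_l\ne0)=\pi_l$. Take $g=\xi$ and $G_l=1+v_l\omega_l$.

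Every $\eta_l$ is then a product measure under which $\xi$ and $\omega_l$ keep their initial laws. Thus $\varphi_l=v_l\omega_l$ has the required norms, and $\eta_L(g)=0$. The two sequences of kernels are
$$
M_l(u,du')=\{1+\theta(\xi+\omega_l)(\xi'+\omega_l')\}\,\eta_l(du')\ ,\qquad\theta\in\{0,1/8\}\ .
$$
They are reversible. Their densities and the $G_l$ lie in $[1/2,3/2]$, so (A1-2) hold with $R=3$ and $\rho=1/3$.

Let $W_l^i$ be the normalised weights at level $l$. Then $\mu_l=\{1+s_l(\xi+\omega_l)\}\eta_l$, where $s_0=0$ and
$$
s_l=\theta\sum_iW_{l-1}^i\,(\xi+\omega_l)(U_{l-1}^i)\ ,\qquad|s_l|\le\tfrac14\ .
$$
At a fixed level $l$, write $\xi^i=\xi(U_l^i)$ and $\omega^i=\omega_l(U_l^i)$. Let $\bar\omega$ be the average of the $\omega^i$ and put $T_l=N_l^{-1}\sum_i(\omega^i-\bar\omega)^2$. Direct calculation gives
\begin{equation}\label{eq:ex}
\widehat Y_l=\frac{v_l}{1+v_l\bar\omega}\,\frac1{N_l}\sum_i(\omega^i-\bar\omega)\xi^i\ ,\qquad
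\bbE[T_l\mid\cF_{l-1}]=\Big(1-\frac1{N_l}\Big)(\pi_l-s_l^2\pi_l^2)\ge\frac{15}{32}\pi_l\ .
\end{equation}
Let $\cH_l$ be generated by $\cF_{l-1}$ and all the $\omega$-coordinates of the particles of level $l$. The weights $W_l^i$ are $\cH_l$-measurable. Given $\cH_l$, the $\xi^i$ are independent, with means $e^i=s_l/(1+s_l\omega^i)\in[-1/3,1/3]$. In particular, $\eta_0^N(g)+\widehat Y_0=\sum_iW_0^i\xi(U_0^i)$ has mean zero and variance $\bbE[\sum_i(W_0^i)^2]\ge1/N_0$.

\emph{The case $\theta=0$.} The levels are independent and $e^i=0$. By \eqref{eq:ex},
$$
\Var(\widehat Y_l)\ge\frac49\,\frac{v_l^2\,\bbE[T_l]}{N_l}\ge\frac{\chi_l^2}{5N_l}\ .
$$
Since $\chi_0^2\le1/4$, it follows that $\Var(\widehat Y)\ge\sigma^2/5$.

\emph{The case $\theta=1/8$.} We have
$$
(\omega^i-\omega^j)(e^i-e^j)=-\frac{s_l^2(\omega^i-\omega^j)^2}{(1+s_l\omega^i)(1+s_l\omega^j)}\le-\frac{16}{25}s_l^2(\omega^i-\omega^j)^2\ .
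$$
Summing over $i,j$ and dividing by $2N_l^2$ gives $N_l^{-1}\sum_i(\omega^i-\bar\omega)e^i\le-\frac{16}{25}s_l^2T_l$. Hence, by \eqref{eq:ex},
$$
\bbE[\widehat Y_l]\le-\frac23\cdot\frac{16}{25}\cdot\frac{15}{32}\,v_l\pi_l\,\bbE[s_l^2]=-\frac{\tau_l}5\,\bbE[s_l^2]\ .
$$
For $l\ge1$,
$$
\bbE[s_l^2]\ge\bbE[\Var(s_l\mid\cH_{l-1})]\ge\frac89\theta^2\,\bbE\Big[\sum_i(W_{l-1}^i)^2\Big]\ge\frac1{72N_{l-1}}\ .
$$
Therefore $\bbE[\widehat Y]\le-b'/360$, where $b'=\sum_{l\ge1}\tau_l/N_{l-1}$.

It remains to compare $b'$ with $b$. Let $\delta_0=1/N_0$ and $\delta_l=1/N_l-1/N_{l-1}$. Then $0\le\delta_l\le1/N_l$ and $\sum_l\delta_l\le1$, so the Cauchy--Schwarz inequality gives $b-b'=\sum_l\tau_l\delta_l\le\sigma$. Thus $\sigma^2+b^2\le3\sigma^2+2b'^2$. One of the two choices of $\theta$ has MSE at least $\max\{\sigma^2/5,(b'/360)^2\}$, which proves the theorem.\qed

\subsection{MLSMC Cost Analysis}

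Let $C_l$ be the cost of one particle at level $l$. Choose $V_0\ge1+\chi_0^2$ and positive $V_l\ge\chi_l^2$, with $V_l/C_l$ non-increasing. The allocation of \cite{giles},
$$
N_l=\Big\lceil\epsilon^{-2}K_L\sqrt{V_l/C_l}\Big\rceil\ ,\qquad K_L=\sum_{l=0}^{L-1}\sqrt{V_lC_l}\ ,
$$
gives $\sigma^2\le\epsilon^2$. By Theorem \ref{th:two}, $Y^*$ then estimates $\eta_L(g)$ with MSE $\cO(\epsilon^2)$, at cost at most $2(\epsilon^{-2}K_L^2+\sum_lC_l)$.

No such statement holds for $\widehat Y$. Take $\tau_l=\chi_l=\frac12(l+1)^{-7/4}$, $C_l=l+1$ and $L=\lceil1/\epsilon\rceil$. With $V_l=2(l+1)^{-7/2}$, the cost of $Y^*$ is $\cO(\epsilon^{-2})$. If an allocation with $N_{L-1}\ge2$ gives $\widehat Y$ an MSE of $\cO(\epsilon^2)$ in both models of Theorem \ref{th:lower}, then $b=\cO(\epsilon)$. Since
$$
b\sum_lN_lC_l\ge\Big(\sum_l\sqrt{\tau_lC_l}\Big)^2\asymp L^{5/4}\ ,
$$
its cost is at least of order $\epsilon^{-9/4}$.

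For geometric hierarchies the bias of $\widehat Y$ is harmless.

\begin{cor}\label{cor:cost}
Assume (A1-2). Let $h_l=M^{-l}$ with $M>1$. Suppose that, for some $\alpha,\beta,\zeta>0$,
$$
|\eta_l(g)-\eta_\infty(g)|=\cO(h_l^\alpha)\ ,\qquad\chi_l^2=\cO(h_l^\beta)\ ,\qquad C_l=\cO(h_l^{-\zeta})\ ,
$$
uniformly over the functions $g$ considered, all with $\|g\|_\infty\le1$. For $\epsilon\in(0,1)$, let $L$ be the least integer with $h_L^\alpha\le\epsilon$, and put $K_L=\sum_{l<L}h_l^{(\beta-\zeta)/2}$.
\begin{itemize}
\item[i)] $\widehat Y$ estimates $\eta_\infty(g)$ with MSE $\cO(\epsilon^2)$ at cost $\cO(\epsilon^{-2}K_L^2+\epsilon^{-\zeta/\alpha})$.
\item[ii)] Suppose also that $v_l^2=\cO(h_l^\beta)$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, one run estimates $\eta_\infty(g)$ to within $\cO(\epsilon)$ for $J$ given functions simultaneously, at cost $\cO(\epsilon^{-2}K_L^2\log(2J/\delta)+\epsilon^{-\zeta/\alpha})$.
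\end{itemize}
\end{cor}

\begin{proof}
Let $x=1$ in i) and $x=\log(2J/\delta)$ in ii), and take
$$
N_l=\big\lceil x\epsilon^{-2}K_Lh_l^{(\beta+\zeta)/2}\big\rceil+(L-l)^2\ .
$$
The cost is as stated, because $\sum_l(L-l)^2h_l^{-\zeta}=\cO(h_L^{-\zeta})$. We have $\sigma^2=\cO(\epsilon^2/x)$, and in ii) also $\sigma_\infty^2=\cO(\epsilon^2/x)$. By the Cauchy--Schwarz inequality, $b^2\le\sigma^2\sum_l1/N_l\le2\sigma^2$. Apply Theorem \ref{th:main}, with a union bound for ii).
\end{proof}

Part i) gives the usual MLMC rates. It needs neither supremum norms nor the condition $\zeta\le2\alpha$ of \cite[Section 3.3]{bjltz}. In part ii), taking medians of independent runs instead would multiply both terms of the cost by the logarithm.

\section{Bayesian Inverse Problem}\label{sec:IP}

We use the model of \cite[Section 4]{bjltz}. The parameter $u$ has the uniform prior $du$ on $E=[-1,1]^K$. It determines a uniformly elliptic coefficient $\widehat u$, and $p(\cdot;u)$ solves $-\nabla\cdot(\widehat u\nabla p)=f$ with zero boundary values. Under the regularity conditions imposed there, the finite element solutions on meshes of size $h_l=M^{-l}$ satisfy
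\begin{equation}\label{eq:fem}
\sup_u\|p(\cdot;u)\|_{H^1}\le C\ ,\qquad\sup_u\|p(\cdot;u)-p^l(\cdot;u)\|_{H^1}\le Ch_l\ ;
\end{equation}
see \cite[Section 4.1]{bjltz}. In this section constants may depend on the model. With data $y$, noise covariance $\Gamma$ and $p^\infty=p$, the targets are
$$
\gamma_l(u)=\exp\big\{-\tfrac12\big|\Gamma^{-1/2}\big(\cG(p^l(\cdot;u))-y\big)\big|^2\big\}\ ,\qquad0\le l\le\infty\ .
$$
Given finitely many bounded linear functionals $\ell_m$ on $H^1$, we consider two observation maps. The \emph{linear} map $\cG(p)=(\ell_m(p))_m$ is that of \cite{bjltz}. The \emph{threshold} map $\cG(p)=(\one\{\ell_m(p)>t_m\})_m$ models binary sensors. For the latter we assume that $\{u:|\ell_m(p(\cdot;u))-t_m|\le\delta\}$ has prior probability at most $C\delta$ for all $\delta>0$ and all $m$.

\subsection{Error Estimates}

By \eqref{eq:fem}, in both cases there is $\gamma_*\in(0,1)$ with $\gamma_*\le\gamma_l\le1$ for all $l$.

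\begin{prop}\label{pr:ip}
In both cases $\|\eta_l-\eta_\infty\|_\tv\le Ch_l$. For linear observations, $v_l\le Ch_l$. For threshold observations $\chi_l^2\le Ch_l$, whereas $v_l\ge1/C$ whenever $G_l$ is not constant.
\end{prop}

\begin{proof}
In the linear case, treated in \cite{bjltz}, \eqref{eq:fem} gives $|\gamma_l-\gamma_\infty|\le Ch_l$. In the threshold case it gives $\gamma_l=\gamma_\infty$ outside a set of prior probability at most $Ch_l$. Either way $\int|\gamma_l-\gamma_\infty|\,du\le Ch_l$. This proves the first claim and gives $|\varphi_l|\le C(|\gamma_{l+1}-\gamma_l|+h_l)$, from which the other upper bounds follow.

With threshold observations, $G_l$ takes values in a finite set that does not depend on $l$. If it is not constant, then $v_l\ge\osc(G_l)/\{2\eta_l(G_l)\}\ge1/C$.
\end{proof}

\subsection{Verification of Assumptions}

Assumption (A1) holds because $\gamma_*\le G_l\le1/\gamma_*$. By \cite[Proposition 4.3]{bjltz}, which uses only the bounds on $\gamma_l$, a Gibbs sampler with $k\ge2$ blocks satisfies (A2) with $\rho=\gamma_*^{2(k-1)}$.

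For linear observations, Corollary \ref{cor:cost} applies with $\alpha=1$ and $\beta=2$. If $\zeta<2$, one run of cost $\cO(\epsilon^{-2}\log(2J/\delta))$ estimates $J$ posterior expectations to accuracy $\epsilon$ with confidence $1-\delta$.

For threshold observations, part i) applies with $\alpha=\beta=1$. An MSE of $\cO(\epsilon^2)$ costs $\cO(\epsilon^{-2}|\log\epsilon|^2)$ if $\zeta=1$, and $\cO(\epsilon^{-1-\zeta})$ if $\zeta>1$. In contrast, the right side of \eqref{eq:old} is at least a multiple of $1/N_{L-1}$ unless $G_{L-1}$ is constant. It therefore certifies only the single-level cost $\cO(\epsilon^{-2-\zeta})$.

\appendix
\renewcommand{\thelem}{A.\arabic{lem}}
\renewcommand{\theprop}{A.\arabic{prop}}

\section{Technical Results}

Throughout, $\kappa=1-\rho^2$, all levels are at most $L-1$, and constants depend only on $\rho$ and $R$. We have not tried to make them small. Write $\overline G_l=1+\varphi_l$. For $p\le n$ define
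$$
Q_{n,n}f=\overline G_nf\ ,\qquad Q_{p,n}f=\overline G_p\,M_{p+1}(Q_{p+1,n}f)\quad(p<n)\ ,
$$
$$
H_{p,n}=Q_{p,n}1\ ,\qquad P_{p,n}f=\frac{Q_{p,n}f}{H_{p,n}}\ ,\qquad\Theta_{p,n}(\mu)(f)=\frac{\mu(Q_{p,n}f)}{\mu(H_{p,n})}\ .
$$
Let $\Phi_{p,n}=\Phi_n\circ\dots\circ\Phi_{p+1}$, with $\Phi_{n,n}$ the identity. Then $\Theta_{p,n}=\Psi_n\circ\Phi_{p,n}$ and $\eta_pQ_{p,n}=\eta_{n+1}$. By \eqref{eq:dom}, $M_n(u,\cdot)$ has an $\eta_n$-density $m_n(u,\cdot)\le1/\rho$. Hence, for $p<n$,
\begin{equation}\label{eq:dens}
\frac{d\Phi_{p,n}(\mu)}{d\eta_n}(z)=\Theta_{p,n-1}(\mu)\big(m_n(\cdot,z)\big)\ .
\end{equation}
Parts (i)--(iii) of the first lemma, and the telescoping sum in the second, are standard \cite{delmoral}.

\begin{lem}\label{lem:semi}
Assume (A1-2), and let $p\le n$ and $\|f\|_\infty\le1$.
\begin{itemize}
\item[(i)] $\rho/R\le H_{p,n}\le R/\rho$ and $\osc(P_{p,n}f)\le\kappa^{n-p}\osc(f)$.
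\item[(ii)] If $\inf P_{p,n}f\le c\le\sup P_{p,n}f$ and $\psi=H_{p,n}(P_{p,n}f-c)$, then $\|\psi\|_\infty\le C\kappa^{n-p}$ and $\Theta_{p,n}(\mu)(f)=c+\mu(\psi)/\mu(H_{p,n})$ for every $\mu$.
\item[(iii)] If $p<n$, then $|\Phi_{p,n}(\mu)-\Phi_{p,n}(\mu')|\le C\kappa^{n-p}\|\mu-\mu'\|_\tv\,\eta_n$ as measures.
\item[(iv)] $\eta_p(|H_{p,n}-1|)\le C\sum_{j=p}^n\kappa^{j-p}\tau_j$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is clear for $p=n$. For $p<n$ we have $\eta_{p+1}(H_{p+1,n})=1$, so $\rho\le M_{p+1}H_{p+1,n}\le1/\rho$. This bounds $H_{p,n}$. Also $P_{p,n}=SP_{p+1,n}$, where the Markov kernel
$$
S(u,dz)=\frac{M_{p+1}(u,dz)H_{p+1,n}(z)}{M_{p+1}H_{p+1,n}(u)}\ge\rho^2H_{p+1,n}(z)\,\eta_{p+1}(dz)
$$
contracts oscillations by the factor $\kappa$. This proves (i). Part (ii) follows from (i), and (iii) follows from (i), (ii) and \eqref{eq:dens}.

For (iv), write
$$
H_{p,n}-1=\varphi_p+\sum_{j=p+1}^nH_{p,j-1}\,P_{p,j-1}(M_j\varphi_j)\ .
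$$
The function $P_{p,j-1}(M_j\varphi_j)$ has mean $\eta_j(\varphi_j)=0$ under the probability measure $H_{p,j-1}\eta_p$. It is therefore bounded by its oscillation, which is at most $2\kappa^{j-1-p}\tau_j/\rho$ by (i) and \eqref{eq:dom}.
\end{proof}

\begin{lem}\label{lem:level}
Assume (A1-2). For $n\ge0$ and $f\in\mathcal{B}_b(E)$,
\begin{align*}
\|\Psi_n(\eta_n^N)(f)-\eta_{n+1}(f)\|_2&\le\frac{C\|f\|_\infty}{\sqrt{N_n}}\ ,\\
|\bbE[\Psi_n(\eta_n^N)(f)]-\eta_{n+1}(f)|&\le C\|f\|_\infty\sum_{j=0}^n\frac{\kappa^{n-j}\tau_j}{N_j}\ .
\end{align*}
\end{lem}

\begin{proof}
Let $\|f\|_\infty\le1$. Since $\Theta_{p,n}(\mu_p)=\Theta_{p-1,n}(\eta_{p-1}^N)$ for $p\ge1$,
$$
\Psi_n(\eta_n^N)(f)-\eta_{n+1}(f)=\sum_{p=0}^n\{\Theta_{p,n}(\eta_p^N)-\Theta_{p,n}(\mu_p)\}(f)=\sum_{p=0}^n\frac{\eta_p^N(\psi_p)}{\eta_p^N(H_{p,n})}\ .
$$
Here $\psi_p$ is given by Lemma \ref{lem:semi}(ii) with $c=\Theta_{p,n}(\mu_p)(f)$. It is determined by $\cF_{p-1}$, and $\mu_p(\psi_p)=0$. Term $p$ thus has $L_2$-norm at most $C\kappa^{n-p}/\sqrt{N_p}$, which proves the first bound.

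By exchangeability, term $p$ has the same mean as $\psi_p(U_p^1)/\eta_p^N(H_{p,n})$. Replace $H_{p,n}(U_p^1)$ by $1$ in the denominator. The new denominator is at least $\rho/R$ and is independent of $U_p^1$ given $\cF_{p-1}$, so the new ratio has mean zero. The replacement changes the ratio by at most $C\kappa^{n-p}|H_{p,n}(U_p^1)-1|/N_p$. By \eqref{eq:dom} and Lemma \ref{lem:semi}(iv), the bias is at most
$$
C\sum_{0\le p\le j\le n}\frac{\kappa^{n-p}\kappa^{j-p}\tau_j}{N_p}\le C\sum_{j=0}^n\frac{\kappa^{n-j}\tau_j}{N_j}\ .\qedhere
$$
\end{proof}

The next lemma shows that the sampling errors of two coupled populations largely cancel.

\begin{lem}\label{lem:second}
Assume (A1-2). Let $\nu,\nu'$ be the two empirical measures of $N$ i.i.d.\ pairs drawn from a maximal coupling of $\mu$ and $\mu'$, and let $d=\|\mu-\mu'\|_\tv$. For $j<n$,
$$
\bbE\,\big\|\Phi_{j,n}(\nu)-\Phi_{j,n}(\nu')-\Phi_{j,n}(\mu)+\Phi_{j,n}(\mu')\big\|_\tv\le C\sqrt{d/N}\ .
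$$
\end{lem}

\begin{proof}
By \eqref{eq:dens} and Fubini's theorem, it suffices to bound the corresponding expression for $\Theta_{j,n-1}(\cdot)(f)$, for a fixed $f$ with $\|f\|_\infty\le1$. Take $\psi$ from Lemma \ref{lem:semi}(ii). Let $x,x',y,y'\in\bbR^2$ be the integrals of $(\psi,H_{j,n-1})$ under $\nu,\nu',\mu,\mu'$ respectively, and put $\phi(x)=x_1/x_2$.

The four points lie in a rectangle on which the first two derivatives of $\phi$ are bounded by $C$. Integrating $\nabla\phi$ along the segments $[x',x]$ and $[y',y]$ gives
$$
|\phi(x)-\phi(x')-\phi(y)+\phi(y')|\le C|x-x'-y+y'|+C|y-y'|\big(|x-y|+|x'-y'|\big)\ .
$$
Now $x-x'$ has mean $y-y'$ and is an average of $N$ i.i.d.\ bounded vectors, each non-zero with probability at most $d$. The first term therefore has expectation at most $C\sqrt{d/N}$. The second has expectation at most $Cd/\sqrt N$, and $d\le1$.
\end{proof}

For $x,x'\in E^N$, let $|x-x'|_0$ denote the number of coordinates in which they differ.

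\begin{prop}\label{pr:couple}
Assume (A1-2). There is $\vartheta\in(0,1)$, depending only on $\rho$ and $R$, with the following property. Two samplers started at level $p$ from $x,x'\in E^{N_p}$ can be coupled so that their particles satisfy
$$
\bbP\big(U_n^i\ne U_n'^{\,i}\big)\le C\vartheta^{n-p}\Big(\frac{|x-x'|_0}{N_p}+\frac1{N_n}\Big)\ ,\qquad n>p,\quad1\le i\le N_n\ .
$$
\end{prop}

\begin{proof}
For $l>p$, let $\mu_l,\mu_l'$ be the sampling laws of the two systems. Given the past, draw $N_l$ i.i.d.\ pairs from a maximal coupling of these laws, and call their empirical measures $\nu_l,\nu_l'$. Put
$$
d_l=\|\mu_l-\mu_l'\|_\tv\ ,\qquad D_l=N_ld_l\ ,\qquad q=p+1\ .
$$
The probability to be bounded is $\bbE[d_n]$. Write $\bbE_l$ for expectation given the levels below $l$, which determine $d_l$. By Lemma \ref{lem:semi}(iii), there is a constant $\lambda\ge1$ such that
\begin{equation}\label{eq:step}
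d_q\le\lambda|x-x'|_0/N_p\ ,\qquad\bbE_l[d_{l+1}]\le\lambda\,\bbE_l\|\nu_l-\nu_l'\|_\tv\le\lambda d_l\ .
\end{equation}

\emph{Step 1: contraction down to the scale of one particle.} For $n=l+k$,
$$
\mu_n=\Phi_{l,n}(\mu_l)+\sum_{j=l}^{n-1}\{\Phi_{j,n}(\nu_j)-\Phi_{j,n}(\mu_j)\}\ ,
$$
and likewise for $\mu_n'$. Subtract the two identities. Lemmas \ref{lem:semi}(iii) and \ref{lem:second}, Jensen's inequality, \eqref{eq:step} and $N_j\ge N_{l+k}$ give
$$
\bbE_l[d_{l+k}]\le C\kappa^kd_l+Ck\lambda^{k/2}\sqrt{d_l/N_{l+k}}\ .
$$
Fix $k\ge1$ with $C\kappa^k\le1/4$. By Young's inequality there is a constant $A>0$ such that
\begin{equation}\label{eq:drift}
\bbE_l[d_{l+k}]\le\tfrac12d_l+A/N_{l+k}\ .
\end{equation}
Iterate this, using \eqref{eq:step} for the last incomplete block. With $\theta=2^{-1/k}$ we obtain
\begin{equation}\label{eq:I}
\bbE[d_m]\le C\big(\theta^{m-q}d_q+1/N_m\big)\ ,\qquad m\ge q\ .
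\end{equation}

\emph{Step 2: the remaining disagreements die out.} By \eqref{eq:drift}, $\bbE_l[D_{l+k}]\le D_l/2+A$. Both $\mu_l$ and $\mu_l'$ dominate $\rho\eta_l$, so $d_l\le1-\rho$. Hence all pairs of level $l$ agree with conditional probability $(1-d_l)^{N_l}\ge e^{-D_l/\rho}$, and in that case $d_j=0$ for all $j>l$.

We combine these two facts as in \cite{hm}. Let $\varepsilon=e^{-4A/\rho}$, $B=2A/\varepsilon$ and $W_l=D_l+B\,\one\{D_l>0\}$. Then
\begin{align*}
\bbE_l[W_{l+k}]&\le\tfrac34D_l+B\le\frac{3A+B}{4A+B}\,W_l&&\text{if }D_l\ge4A\ ,\\
\bbE_l[W_{l+k}]&\le\tfrac12D_l+A+B(1-\varepsilon)\le(1-\varepsilon/2)W_l&&\text{if }0<D_l<4A\ ,
\end{align*}
and $W_{l+k}=0$ if $D_l=0$. Iterate again, using $\bbE_l[D_{l+1}]\le\lambda D_l$ for the last block. After increasing $\theta<1$, which preserves \eqref{eq:I}, we have
\begin{equation}\label{eq:II}
\bbE[D_n]\le C\theta^{n-m}\big(\bbE[D_m]+1\big)\ ,\qquad n\ge m\ge q\ .
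\end{equation}

\emph{Step 3: decreasing sample sizes.} Taking $m=q$ in \eqref{eq:II} would lose a factor $N_q/N_n$. Instead, fix $\delta\in(0,1)$ with $\lambda^\delta\theta^{1-\delta}<1$, and let $m=n-\lfloor\delta(n-q)\rfloor$.

If $\theta^{m-q}d_q\le1/N_m$, then $\bbE[D_m]\le C$ by \eqref{eq:I}, and \eqref{eq:II} gives
$$
\bbE[d_n]\le C\theta^{\delta(n-q)}/N_n\ .
$$
Otherwise $\bbE[d_m]\le C\theta^{m-q}d_q$ by \eqref{eq:I}, and \eqref{eq:step} gives
$$
\bbE[d_n]\le C\lambda^{n-m}\theta^{m-q}d_q\le C(\lambda^\delta\theta^{1-\delta})^{n-q}d_q\ .
$$
The claim follows with $\vartheta=\max\{\theta^\delta,\lambda^\delta\theta^{1-\delta}\}$.
\end{proof}

Because of the term $1/N_n$, conditional expectations are Lipschitz only up to an additive constant. The next lemma shows that this is enough. It uses Marton's inequality \cite{marton}, in the form of \cite[Theorem 8.2]{blm}: if $P$ is a product probability measure and $Q\ll P$ has relative entropy $\mathrm{KL}$, then there is a coupling $(X,X')$ of $P$ and $Q$ with $\sum_i\bbP(X_i\ne X_i')^2\le\mathrm{KL}/2$.

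\begin{lem}\label{lem:coarse}
Let $P$ be a product probability measure on $E^N$ and let $\alpha_0,\dots,\alpha_N\ge0$. Suppose that $f$ is measurable and
$$
|f(x)-f(x')|\le\alpha_0+\sum_{i=1}^N\alpha_i\one\{x_i\ne x_i'\}\ ,\qquad x,x'\in E^N\ .
$$
Then $\log P(e^{t\{f-P(f)\}})\le7t^2S^2$ for all $t$, where $S^2=\sum_{i=0}^N\alpha_i^2$.
\end{lem}

\begin{proof}
We may assume $P(f)=0$ and $S>0$. Let $dQ=e^{tf}dP/P(e^{tf})$. By Marton's inequality and the Cauchy--Schwarz inequality, $|Q(f)|\le S+S\sqrt{\mathrm{KL}/2}$. Hence
$$
\log P(e^{tf})=tQ(f)-\mathrm{KL}\le|t|S+t^2S^2/8\ .
$$
This proves the claim if $|t|S\ge1$. It also gives $P(e^{|f|/S})\le2e^{9/8}<7$. If $|t|S<1$, the exponential series then gives $P(e^{tf})\le1+t^2S^2P(e^{|f|/S})\le1+7t^2S^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mcd}]
Put $s_l^2=\sum_i(c_l^i)^2$ and $w_p=\sum_{n>p}\vartheta^{n-p}s_n$. Fix the particles below level $p$. Let $F_p(x)$ be the expectation of $F$ when level $p$ equals $x$ and the later levels are generated by the sampler. Since $\sum_ic_n^i\le\sqrt{N_n}\,s_n$ and $1\le N_n\le N_p$ for $n>p$, Proposition \ref{pr:couple} gives
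\begin{align*}
|F_p(x)-F_p(x')|&\le\sum_ic_p^i\,\one\{x_i\ne x_i'\}+C\sum_{n>p}\sqrt{N_n}\,s_n\vartheta^{n-p}\Big(\frac{|x-x'|_0}{N_p}+\frac1{N_n}\Big)\\
&\le Cw_p+\sum_i\Big(c_p^i+\frac{Cw_p}{\sqrt{N_p}}\Big)\one\{x_i\ne x_i'\}\ .
\end{align*}
Given $\cF_{p-1}$, level $p$ has a product law. By Lemma \ref{lem:coarse}, the martingale difference $\Delta_p=\bbE[F(U)\mid\cF_p]-\bbE[F(U)\mid\cF_{p-1}]$ therefore satisfies
$$
\log\bbE[e^{t\Delta_p}\mid\cF_{p-1}]\le Ct^2(s_p^2+w_p^2)\ .
$$
Young's convolution inequality gives $\sum_pw_p^2\le(1-\vartheta)^{-2}\sum_ps_p^2$. Successive conditioning completes the proof.
\end{proof}

\end{document}
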